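# The law of the principal angles between singular subspaces under Gaussian perturbation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\widetilde A=A+E$, where $A$ is a deterministic matrix of any rank and shape and $E$ is standard Gaussian. Stochastic versions of Wedin's theorem give upper bounds on the principal angles between a $k$-dimensional singular subspace of $A$ and its counterpart for $\widetilde A$. We determine the law of these angles. Their sines can be coupled with the singular values of an explicit matrix with independent Gaussian entries, with relative error $O(\sqrt k/\delta)$ in every unitarily invariant norm, where $\delta$ is the spectral gap. This rate is optimal. The other hypothesis is that the predicted overlaps stay away from zero, which for a spiked matrix of comparable dimensions means that the signal is above the BBP threshold. The result replaces the main theorem of K. Wang (arXiv:2403.09170) by an asymptotic equality under weaker assumptions.

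## 1. Introduction

The accuracy of a spectral method depends on how far noise rotates the singular subspaces of a data matrix. Most perturbation theory bounds this rotation from above. The aim of this paper is to compute it.

Let $A$ be a deterministic real $N\times n$ matrix, let $E$ have i.i.d. $\mathcal N(0,1)$ entries, and put
$$\widetilde A=A+E,\qquad m=\min\{N,n\},\qquad d=|N-n|.$$
Write $\sigma_1\ge\sigma_2\ge\cdots$ for the singular values of $A$, with $\sigma_j=0$ for $j>m$, and $u_j,v_j$ for its singular vectors. A tilde marks the same objects for $\widetilde A$. For $I\subset[m]$ with $|I|=k\ge1$, let $U_I=\operatorname{Span}\{u_i:i\in I\}$, and define $V_I$ likewise. Let $\theta_1\ge\dots\ge\theta_k$ be the principal angles between $U_I$ and $\widetilde U_I$, and set
$$\sin\Theta=\operatorname{diag}(\sin\theta_1,\dots,\sin\theta_k).$$

The theorems of Davis–Kahan [DK] and Wedin [We] bound $\sin\Theta$ by the size of $E$ divided by a gap. For low-rank signals in Gaussian noise, O'Rourke, Vu and Wang [OVW] showed that much smaller gaps suffice. Wang extended this to all unitarily invariant norms. With constants suppressed, that theorem reads as follows.

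**Theorem 1 (Wang [Wa]).** *Let $A$ have rank $r$, column space $U$ and row space $V$. Let $I\subset[r]$ be an interval, and put*
$$g=\min_{i\in I,\,j\notin I}|\sigma_i-\sigma_j|,\quad \sigma_*=\min_{i\in I}\sigma_i,\quad k_0=\min\{k,r-k\},\quad \eta=\sqrt{r+K\log(N+n)},$$
*where $K\ge1$. Suppose that $\eta^2\le c(N+n)$, $\sigma_*\ge4(\sqrt N+\sqrt n)+Cr\eta$ and $g\ge Cr\eta$. Then, with probability at least $1-20(N+n)^{-K}$, a normalized unitarily invariant norm $\|\cdot\|_\Phi$ satisfies*
$$\|\sin\Theta\|_\Phi\le C\sqrt{kk_0}\,\frac{\eta}{g}+\frac{2\|P_{U^\perp}EP_{\widetilde V_I}\oplus P_{V^\perp}E^{T}P_{\widetilde U_I}\|_\Phi}{\sigma_*}.$$
*For the operator norm the bound is $C\sqrt k\,\eta/g+2\|E\|/\sigma_*$.*

Wang leaves the true dependence on $r$ and $k$ open and studies it numerically. We identify the left-hand side up to a factor $1+o(1)$, for arbitrary rank and an arbitrary index set $I$.

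**Organization.** Section 2 states the results and Section 3 reviews earlier work. Section 4 discusses optimality and Section 5 works out two examples. Section 6 collects the tools and outlines the argument. Complete proofs are in the supplementary Sections S.1–S.5.

**Notation.** $\|\cdot\|$ is the operator norm. $\|\cdot\|_\Phi$ is any unitarily invariant norm, extended to matrices of all sizes by padding with zeros. For a matrix $S$ with $k$ columns, $\Sigma(S)$ is the $k\times k$ diagonal matrix of its singular values in decreasing order. Unless stated otherwise, $c$, $C$ and the constants in $O(\cdot)$ and $\asymp$ depend only on the parameter $\kappa$ introduced below.

## 2. New results on the principal angles

### 2.1. An asymptotically exact $\sin\Theta$ theorem

We state everything for left singular subspaces and unit noise variance. Transposition and scaling give the other cases. Let $J=[N]\setminus I$, assumed nonempty, and define
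$$h_j=\sqrt{\sigma_j^2+d},\qquad \delta=\min\{|h_i-h_j|:\ i\in I,\ j\in[m+1]\setminus I\}.$$
For square matrices $\delta$ is the usual gap $g$. If $\sigma_i^2\ge d$ for all $i\in I$, as in Theorem 1, then $g/3\le\delta\le g$.

Assume $\delta>0$. For $i\in I$ and $j\in J$, put
$$a_i=1+\sum_{l\in[N]\setminus I}\frac1{\sigma_i^2-\sigma_l^2},\qquad b_i=1+\sum_{l\in[n]\setminus I}\frac1{\sigma_i^2-\sigma_l^2},$$
$$\gamma_{ji}^2=\frac{(b_i/a_i)\,\sigma_i^2+\sigma_j^2}{(\sigma_i^2-\sigma_j^2)^2},\qquad \rho_i^2=\sum_{j\in J}\gamma_{ji}^2 .$$
Our hypothesis is that, for some $\kappa\in(0,1)$,
$$a_i>0,\quad b_i>0,\quad \rho_i^2\le1-\kappa\qquad\text{for all }i\in I.\tag{H}$$
The two positivity conditions are automatic for the leading subspace $I=[k]$.

The *Gaussian model* is the $J\times I$ matrix $Z$ with independent entries $Z_{ji}\sim\mathcal N(0,\gamma_{ji}^2)$.

**Theorem 2 (asymptotic version).** *Consider a sequence of pairs $(A,I)$ satisfying (H) with a fixed $\kappa$, and suppose $\delta/\sqrt k\to\infty$. Then $Z$ can be coupled with $E$ so that, for every sequence of unitarily invariant norms,*
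$$\frac{\|\sin\Theta\|_\Phi}{\|Z\|_\Phi}\longrightarrow1\quad\text{in probability.}$$

This follows from our main theorem, which compares the whole lists of singular values.

**Theorem 3 (non-asymptotic version).** *Assume (H). There is a realization of $Z$ on the probability space of $E$ with the following property. Let $\|\cdot\|_\Phi$ be a unitarily invariant norm, let $t\ge1$, and suppose*
$$\varepsilon:=\frac{\sqrt{k+t}}{\delta}\le c .$$
*Then, with probability at least $1-Ce^{-t}$,*
$$\|\sin\Theta-\Sigma(Z)\|_\Phi\le C\varepsilon\,\mathcal Z_t,\qquad\text{where }\ \mathcal Z_t=\big(\mathbb E\|Z\|_\Phi^t\big)^{1/t}.$$

The constants do not depend on the dimensions, the rank, the condition number or the norm.

**Remark.** If $A$ has rank $r$ and $I=[r]$, then
$$1-\rho_i^2=\frac{\sigma_i^4-(N-r)(n-r)}{\sigma_i^2(\sigma_i^2+N-r)}.\tag{1}$$
Thus $\rho_i=1$ is the Baik–Ben Arous–Péché (BBP) threshold [BBP, BGN].

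**Remark.** For $N=n$, the matrix $Z$ has the law of the first-order term of perturbation theory. Theorem 3 shows that this term gives the correct principal angles even when $\|E\|\gg\delta$ and the angles are of order one. For $N\ne n$, the only correction needed is the factor $b_i/a_i$.

### 2.2. Explicit estimates

**Corollary 4.** *Assume (H), $t\ge1$ and $\varepsilon\le c$.*

(i) *Let $\rho_{(1)}\ge\dots\ge\rho_{(k)}$ be the numbers $\rho_i$ in decreasing order. With probability at least $1-Ce^{-t}$,*
$$\max_{l\le k}|\sin\theta_l-\rho_{(l)}|\le C\varepsilon .$$

(ii) *If $N\notin I$, then for every unitarily invariant norm,*
$$\mathbb E\|\sin\Theta\|_\Phi=\big(1+O(\sqrt k/\delta)\big)\,\mathbb E\|Z\|_\Phi .$$

**Corollary 5 (low-rank signals).** *Let $A$ have rank $r$, and let $I\subset[r]$, $t\ge1$ and $\kappa\in(0,1)$. Suppose that*
$$\min_{i\in I}\sigma_i^2\ge\max\{(1+\kappa)\sqrt{Nn},\ \kappa N\},\qquad \delta\ge C\sqrt{r+t}.$$
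*Then (H) holds with a constant depending only on $\kappa$. Moreover, with probability at least $1-Ce^{-t}$,*
$$\|\sin\Theta\|_\Phi\le C\frac{\sqrt{r+t}}{\delta}\,\|\mathrm{Id}_{k_0}\|_\Phi+C\sqrt{N+t}\,\big\|\operatorname{diag}(h_i/\sigma_i^2)_{i\in I}\big\|_\Phi .$$

## 3. Related work

**Perturbation bounds.** The closest works are [OVW] and [Wa]. Cai and Zhang [CZ] obtain separate rate-optimal bounds for the left and right subspaces. Zhong [Zh] uses all the eigengaps to control a leading eigenvector, and Tran and Vu [TV] treat moderate gaps. Liu, Wang and Wang [LWW] carry the approach of [Wa] over to heterogeneous noise, with gap conditions that involve the rank and logarithms. These results do not identify the leading constant or the distribution of the error.

**Expansions and distributional results.** Xia [Xi] proves a normal approximation for the Frobenius error of the full signal subspace, allowing the rank to grow. Koltchinskii and Lounici [KL] and Jirak and Wahl [JW] study the Hilbert–Schmidt error for sample covariance operators. Zhong and Ling [ZL] give deterministic linear expansions with remainders of second order in $\|E\|/g$. That ratio may diverge in our setting.

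**Random matrix theory.** Limiting overlaps were found by Benaych-Georges and Nadakuditi [BGN] at fixed rank, and by Capitaine [C2] for finitely many spikes over a general signal. The number $1-\rho_i^2$ is a finite-size form of their formulas. Bao, Ding and Wang [BDW] determine the fluctuations at fixed rank. Shmalo [Sh] obtains the overlaps at rank $o(n)$ with additive error $o(1)$, for proportional dimensions and gaps of order $\sqrt n$ in our scaling. Theorem 3 has a relative error, so it also determines small angles, and it needs only $\delta\gg\sqrt k$.

The map $\psi$ of Section 6 and its role in the exact separation of eigenvalues come from [DS, LV, C1]. Following a resolvent along random characteristics is an established method; see [SW, AH].

## 4. Discussions

### 4.1. Optimality

The error rate in Theorem 3 cannot be improved, and the condition $\delta/\sqrt k\to\infty$ cannot be dropped from Theorem 2.

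**Proposition 6.** *For every sufficiently small $\varepsilon_0>0$ there is a sequence of pairs $(A,I)$, satisfying (H) with $\kappa=1/10$ and with $\sqrt k/\delta\to\varepsilon_0$, such that under any coupling*
$$\mathbb P\big(\|\sin\Theta\|\le(1-c\varepsilon_0)\|Z\|\big)\to1 .$$

The bound $1$ on $\rho_i$ in (H) cannot be raised either. Since sines are at most $1$, Corollary 4(i) would fail.

### 4.2. Contribution of this work

Take $t=K\log(N+n)$. Up to the values of absolute constants, the hypotheses of Theorem 1 imply those of Corollary 5, and hence those of Theorem 3. The main gain is that an upper bound becomes a two-sided approximation in law with leading constant one.

There are also gains at the level of upper bounds:

- The required gap falls from $r\eta$ to $\eta$, and to $\sqrt{k+t}$ under (H).
- The factor $\sqrt k$ disappears from the operator norm bound.
- For a general normalized norm, $\sqrt{kk_0}$ is replaced by $\|\mathrm{Id}_{k_0}\|_\Phi\le k_0$.
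- For $N\le n$, the signal need only exceed $(Nn)^{1/4}$ by a fixed factor.

We do not treat non-Gaussian noise, signals at or below the threshold, or the entrywise bounds of [Wa]. Our constants are not explicit.

## 5. Applications

In both examples $N=n$, so that $b_i/a_i=1$.

### 5.1. The leading singular vector

Let $I=\{1\}$, and suppose $\sigma_1-\sigma_2\to\infty$ and $\rho_1^2\le1-\kappa$. Theorem 2 gives independent standard normal variables $\zeta_j$ such that
$$\sin^2\angle(u_1,\widetilde u_1)=(1+o_{\mathbb P}(1))\sum_{j=2}^n\frac{\sigma_1^2+\sigma_j^2}{(\sigma_1^2-\sigma_j^2)^2}\,\zeta_j^2 .$$
If $A$ has rank $r\ge2$ and $\sigma_2=\dots=\sigma_r=\sigma_1-\delta$ with $\delta=o(\sigma_1)$, the right side is
$$(1+o_{\mathbb P}(1))\Big(\frac{\chi^2_{r-1}}{2\delta^2}+\frac{\chi^2_{n-r}}{\sigma_1^2}\Big).$$
This proves the $\sqrt r$ growth suggested by the simulations in [Wa], and supplies its constant.

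### 5.2. Two nearby clusters

Let $A$ have $k$ singular values equal to $\sigma$, then $r-k\ge1$ equal to $\sigma-\delta$, and the rest zero. Suppose that $1\ll r\ll n$, $\sqrt r\ll\delta\ll\sigma$ and $\sigma^2\ge(1+\kappa)n$. Then $Z$ consists of two standard Gaussian blocks, with $r-k$ and $n-r$ rows, scaled by $(1+o(1))/(\sqrt2\delta)$ and $1/\sigma$. The Gram matrix of the second block is $(n/\sigma^2)(\mathrm{Id}+o_{\mathbb P}(1))$. Hence
$$\|\sin\Theta\|^2=(1+o_{\mathbb P}(1))\Big(\frac{(\sqrt k+\sqrt{r-k})^2}{2\delta^2}+\frac n{\sigma^2}\Big).$$

## 6. Basic tools and proof overview

### 6.1. Basic tools

Put $s=k+t$, so that $\sqrt s=\varepsilon\delta$. We use the following standard facts.

- **Mirsky's inequality** [Bh]. $\|\Sigma(S)-\Sigma(S')\|_\Phi\le\|S-S'\|_\Phi$.
- **Sylvester bound** [Bh, §VII.2]. If real numbers satisfy $|\alpha_j-\beta_i|\ge\Delta$ for all $i,j$, then $\|(S_{ji}/(\alpha_j-\beta_i))\|_\Phi\le\frac{\pi}{2\Delta}\|S\|_\Phi$.
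- **Gaussian concentration** [LT]. A standard Gaussian vector lies within distance $u$ of any set of measure at least $1/2$, except with probability $e^{-u^2/2}$. Lipschitz functions concentrate accordingly, and $\mathcal Z_t\le C\sqrt t\,\mathcal Z_1$. The operator norm of a $p\times q$ standard Gaussian matrix has $L^t$ norm at most $C\sqrt{p+q+t}$.
- **Contraction principle** [LT]. Multiplying independent centered Gaussian entries by constants in $[-1,1]$ does not increase the $L^t$ norm of any norm of the matrix.

**Lemma 7.** *Let $\mathsf P,\mathsf Q$ be matrices of the same shape with at most $k$ columns, such that the pairs $(\mathsf P_{ji},\mathsf Q_{ji})$ are independent centered Gaussian vectors. Suppose*
$$\operatorname{Var}\mathsf P_{ji}\le\alpha^2,\qquad \operatorname{Var}\mathsf Q_{ji}\le\beta^2/s,\qquad \sum_j\operatorname{Var}\mathsf Q_{ji}\le\beta^2 .$$
*Let $O$ be a fixed matrix with at most $k$ orthonormal columns. With probability at least $1-e^{-t}$,*
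$$\|\mathsf P^T\mathsf Q-\mathbb E\mathsf P^T\mathsf Q\|\le C\alpha\beta\sqrt s,\qquad\|O^T\mathsf P\|\le C\alpha\sqrt s .$$

Next, let $B$ be any $p\times(p+d)$ matrix, $d\ge0$, with squared singular values $w_1\ge\dots\ge w_p$. Define
$$f(w)=\sum_l\frac1{w-w_l},\qquad \psi_\tau(w)=w(1+\tau f(w))^2+\tau d(1+\tau f(w)),\qquad \psi=\psi_1 .$$
Thus
$$\psi_\tau'=(1+\tau f)^2+\tau\big(2w(1+\tau f)+\tau d\big)f'.\tag{2}$$
Let $1\le\Delta\le h$. Call $w\in\mathbb R$ *$M$-regular for $B$ at scales $(h,\Delta)$* if
$$|w|+d\le Mh^2,\qquad\min_l|w-w_l|\ge h\Delta/M,\qquad|f(w)|+h^2|f'(w)|\le M,$$
and both $1+\tau f(w)$ and $\psi'_\tau(w)$ are at least $1/M$ for all $\tau\in[0,1]$.

**Lemma 8 (persistence of a gap).** *Let $x_1\ge\dots\ge x_p$ be the squared singular values of $B$ plus a standard Gaussian matrix. There is $C=C(M)$ such that the following holds when $\Delta\ge C$.*

(a) *Let $w$ be $M$-regular for $B$ at scales $(h,\Delta)$, and put $\varsigma^2=-f'(w)$. With probability at least $0.9$ there is a real $z\notin\{x_l\}$ such that $\#\{l:x_l>z\}=\#\{l:w_l>w\}$ and, with $f,\psi,\psi'$ evaluated at $w$,*
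$$|z-\psi|\le\frac{Ch^2\varsigma}\Delta,\qquad \Big|\sum_l\frac1{z-x_l}-\frac f{1+f}\Big|\le\frac{C\varsigma}\Delta,\qquad\Big|\sum_l\frac1{(z-x_l)^2}-\frac{\varsigma^2}{(1+f)^2\psi'}\Big|\le\frac{C\varsigma^2}\Delta .$$

(b) *Let $B$ be diagonal, and obtain $B'$ by deleting the rows with $|w_l-w|<\ell$. Suppose $w$ is $M$-regular for $B'$ at scales $(h,\Delta)$. With probability at least $0.9$,*
$$x_j\le\psi^{B'}(w)+h\ \text{ whenever }w_j\le w-\ell,\qquad x_j\ge\psi^{B'}(w)-h\ \text{ whenever }w_j\ge w+\ell .$$

Here $\psi^{B'}$ is the map $\psi$ of $B'$. Deleting $q$ rows replaces $d$ by $d+q$.

We return to $A$, which we take to be diagonal by rotation invariance. Let $B_0$ be the diagonal $(m-k)\times(m-k+d)$ matrix with entries $\sigma_l$, $l\in[m]\setminus I$. For $i\in I$, put
$$\lambda_i=\sigma_i^2a_ib_i,\qquad\mu_i=\sqrt{\lambda_i},\qquad\varsigma_i^2=\sum_{j\in J}(\sigma_i^2-\sigma_j^2)^{-2}.$$

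**Lemma 9.** *Assume (H), and let $i\in I$ and $j\in J$.*

(a) *$a_i\asymp1$, $\ \mu_i\asymp h_i\ge\delta$, $\ \gamma_{ji}\asymp|h_i-h_j|^{-1}$, and $h_i\varsigma_i\le C\rho_i$.*

(b) *$a_i=1+O(\rho_i^2)$ and $\lambda_i=h_i^2(1+O(\rho_i^2))$. If $N>n$, then $d\le C\rho_i^2\sigma_i^2$.*

(c) *For $B=B_0$ and $w=\sigma_i^2$, we have $\psi=\lambda_i$, $\psi'=a_i(1-\rho_i^2)$, $|f|\le\rho_i^2$ and $\psi_\tau'\ge\kappa^2$. The numbers $\pi_l=(w+w_l+d)/(w-w_l)^2$ satisfy $\sum_l\pi_l\le2\rho_i^2$.*

Let $Y$ be the submatrix of $\widetilde A$ obtained by deleting the rows and columns in $I$. Label its singular values, in decreasing order, as $y_j$ with $j\in[m]\setminus I$, and set $y_j=0$ for $j>m$. Put $R_i=(\lambda_i-YY^T)^{-1}$.

**Theorem 10 (locations of the singular values).** *Assume (H) and $\varepsilon\le c$. There is $c_0=c_0(\kappa)>0$ such that, with probability at least $1-Ce^{-t}$, the following hold for all $i\in I$ and $j\in J$.*

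(a) $|\widetilde\sigma_j-\mu_i|\ge c\delta$.

(b) $|y_j-\mu_i|\ge c\delta$.

(c) $\displaystyle\operatorname{tr}R_i=1-\frac1{a_i}+O(\varepsilon\varsigma_i)$ *and* $\displaystyle\operatorname{tr}R_i^2=\frac{\varsigma_i^2}{a_i^3(1-\rho_i^2)}+O(\varepsilon\varsigma_i^2)$.

(d) *If $\rho_i\le c_0$, then* $\lambda_i-y_j^2=(\sigma_i^2-\sigma_j^2)\big(1+O(\rho_i+\varepsilon)\big)$.

### 6.2. Proof overview

We condition on the two diagonal blocks of $\widetilde A$ and build a trial subspace, which is the graph of an exactly Gaussian matrix $X$. Its residual has two parts. One lies in $U_I$, so in a Davis–Kahan argument it is multiplied by $\sin\Theta$ itself. The other is a centered Gaussian chaos, which decoupling bounds in terms of $\|X\|_\Phi$. This is why the error is relative in every norm.

It remains to compare $X$, with rescaled columns, to $Z$. For columns with small $\rho_i$, the variances agree entry by entry, by Theorem 10(d). For the other columns they may differ by constant factors. However, those columns are nearly orthogonal to all the others, and Theorem 10(c) shows that they have the correct lengths.

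# Supplementary material

## S.1. Preliminaries

**Proof of Lemma 7.** Fix unit vectors $x,y$ and put $\beta_j^2=\operatorname{Var}(\mathsf Qy)_j$. Then $\sum_j\beta_j^2\le\beta^2$ and $\beta_j\le\beta/\sqrt s$. The terms of $\sum_j(\mathsf Px)_j(\mathsf Qy)_j$ are independent, with sub-exponential norms at most $C\alpha\beta_j$. By Bernstein's inequality [Ve, §2.8], the sum is within $C\alpha\beta\sqrt s$ of its mean, except with probability $e^{-6s}$.

The variable $\langle Ox,\mathsf Py\rangle$ is Gaussian with variance at most $\alpha^2$. So its absolute value is at most $C\alpha\sqrt s$, except with the same probability. A union bound over $1/4$-nets of size at most $9^k$ finishes the proof. ∎

**Proof of Lemma 9.** Regard $a_i,b_i$ as functions $a,b$ of $w=\sigma_i^2$. Then $\{a,b\}=\{1+f,\,1+f+d/w\}$, so $\psi=wab$. Since $a'=-\varsigma_i^2$ and $(wb)'=1-\sum_{j\in J}\sigma_j^2(w-\sigma_j^2)^{-2}$, we get $\psi'=a_i(1-\rho_i^2)$.

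By (H), $1+\tau f>0$ on $[0,1]$. Formula (2) can be rewritten as
$$\psi'_\tau=(1+\tau f)(1-\varrho_\tau),\qquad\varrho_\tau=\tau\sum_l\frac{w+w_l+\tau d/(1+\tau f)}{(w-w_l)^2},$$
and $\varrho_\tau$ is nondecreasing in $\tau$. Since $a_i\ge1+f$, the two formulas for $\psi'$ give $\varrho_1\le\rho_i^2$. Hence $|f|\le\varrho_1\le\rho_i^2$ and $\kappa\le1+\tau f\le2$. Part (c) follows.

Now $\lambda_i=w(1+f)^2+d(1+f)$ gives the claims on $\lambda_i$ and $\mu_i$. If $N\le n$, then $a_i=1+f$. If $N>n$, then
$$\frac dw=a_i-(1+f)=(1+f)\frac{\rho_i^2-\varrho_1}{1-\rho_i^2}\le\frac{2\rho_i^2}\kappa .$$
This proves (b) and $a_i\asymp1$. Finally, the numerator of $\gamma_{ji}^2$ is $\lambda_i/a_i^2+\sigma_j^2\asymp(h_i+h_j)^2$ and its denominator is $(h_i^2-h_j^2)^2$. This gives the rest of (a). ∎

## S.2. Proof of Theorem 3

**Step 1. The coupling.** List the indices in $I$ first, and take singular value decompositions of the two diagonal blocks of $\widetilde A$. The corresponding block-diagonal rotations preserve $U_I$ and the principal angles. After applying them,
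$$\widetilde A=\begin{pmatrix}D&F^T\\G&Y\end{pmatrix},$$
where $D$ and $Y$ are diagonal, and $F,G$ are independent standard Gaussian matrices, independent of $(D,Y)$. Define, almost surely,
$$c_i=\frac{D_{ii}}{1-\operatorname{tr}R_i},\qquad X_{ji}=\frac{c_iG_{ji}+y_jF_{ji}}{\lambda_i-y_j^2}\qquad(j\in J,\ i\in I).$$
The term containing $F$ is absent when $j>m$.

Given $(D,Y)$, the entries of $X$ are independent centered Gaussians. Let $\zeta_{ji}$ be $X_{ji}$ divided by its conditional standard deviation, and set $Z_{ji}=\gamma_{ji}\zeta_{ji}$. Then $Z$ has the required law and is independent of $(D,Y)$. It does not depend on $t$ or on the norm.

From now on, condition on a pair $(D,Y)$ for which Theorem 10(b)–(d) hold and $|D_{ii}-\sigma_i|\le C\sqrt s$ for all $i$. By Weyl's inequality, such pairs have probability at least $1-Ce^{-t}$. Probabilities and expectations below are conditional. We discard a bounded number of further events, each of probability at most $e^{-t}$.

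Since $\sigma_i\varsigma_i\le C$, Theorem 10(c) gives
$$c_i=\sigma_ia_i+O(\sqrt s),\qquad c_i^2=\sigma_i^2a_i^2+O(\varepsilon h_i^2).\tag{3}$$

**Step 2. The variances.** Let $\bar X$ be $X$ with column $i$ multiplied by $(1-\rho_i^2)^{1/2}$, and write $\bar X_{ji}=\bar\gamma_{ji}\zeta_{ji}$. We claim that
$$\gamma_{ji},\ \bar\gamma_{ji}\le C/\delta,\tag{4}$$
$$\sum_j\bar\gamma_{ji}^2=\rho_i^2+O\big(\varepsilon\rho_i(\rho_i+\varepsilon)\big),\tag{5}$$
$$|\bar\gamma_{ji}-\gamma_{ji}|\le C(\rho_i+\varepsilon)\gamma_{ji}\quad\text{if }\rho_i\le c_0.\tag{6}$$

We have $\operatorname{Var}X_{ji}=(c_i^2+y_j^2)/(\lambda_i-y_j^2)^2\le C(\mu_i-y_j)^{-2}$. Together with Lemma 9(a), this gives (4).

The sum of these variances over $j$ is $(c_i^2+\lambda_i)\operatorname{tr}R_i^2-\operatorname{tr}R_i$. By (3) and Theorem 10(c), it equals
$$\frac{\sigma_i^2(1+b_i/a_i)\varsigma_i^2}{a_i(1-\rho_i^2)}-1+\frac1{a_i}+O(\varepsilon h_i^2\varsigma_i^2+\varepsilon\varsigma_i).$$
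The definitions give $\sigma_i^2(1+b_i/a_i)\varsigma_i^2=\rho_i^2+a_i-1$, so the main term is $\rho_i^2/(1-\rho_i^2)$. Since $h_i\varsigma_i\le C\rho_i$ and $1/h_i\le\varepsilon$, we obtain (5).

If $\rho_i\le c_0$, then Theorem 10(d) and Lemma 9(b) give
$$y_j^2=d+\sigma_j^2+O\big((\rho_i+\varepsilon)(h_i^2+\sigma_j^2)\big).$$
So both numerators, $c_i^2+y_j^2$ and $\lambda_i/a_i^2+\sigma_j^2$, equal $(h_i^2+\sigma_j^2)(1+O(\rho_i+\varepsilon))$. Theorem 10(d) also compares the denominators. This proves (6), after decreasing $c_0$ if necessary.

**Step 3. Comparison of $\bar X$ and $Z$.** Let $K_1=K_1(\kappa)$ be large, and assume $K_1\varepsilon\le c_0$. Split $I$ into $I_1=\{i:\rho_i\ge K_1\varepsilon\}$ and $I_0=I\setminus I_1$. Write $Z=[Z_1,Z_0]$ and $\bar X=[\bar X_1,\bar X_0]$ accordingly. By (6) and the contraction principle,
$$\big(\mathbb E\|\bar X_0-Z_0\|_\Phi^t\big)^{1/t}\le CK_1\varepsilon\,\mathcal Z_t.\tag{7}$$

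Put $D_\rho=\operatorname{diag}(\rho_i)_{i\in I_1}$, $\mathsf A=Z_1D_\rho^{-1}$ and $\mathsf B=\bar X_1D_\rho^{-1}$. These matrices have three properties.

- By (4), their entries have standard deviation at most $C/(K_1\sqrt s)$.
- By (5), the expected squared lengths of their columns are $1$ and $1+O(\varepsilon)$ respectively.
- The entries of $\mathsf B-\mathsf A$ have standard deviation at most $C/\delta$. This follows from (4) and (6) if $\rho_i\le c_0$, and from (4) alone otherwise.

Let $O$ be an orthonormal basis of the range of $Z_0$. It is independent of $(\mathsf A,\mathsf B)$. Apply Lemma 7 to the pairs $(\mathsf A,\mathsf A)$ and $(\mathsf B-\mathsf A,\mathsf B+\mathsf A)$, taking the symmetric part in the second case. We get
$$\|\mathsf A^T\mathsf A-\mathrm{Id}\|+\|O^T\mathsf A\|\le C/K_1,\qquad\|\mathsf B^T\mathsf B-\mathsf A^T\mathsf A\|+\|O^T(\mathsf B-\mathsf A)\|\le C\varepsilon,$$
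with $C$ independent of $K_1$. Fix $K_1$ so that the first bound makes the Gram matrix of $[\mathsf A,O]$ at least $\frac12\mathrm{Id}$. Then
$$\|[\mathsf B,O]x\|=(1+O(\varepsilon))\|[\mathsf A,O]x\|\quad\text{for all }x.$$
Multiplying these two matrices on the right by $D_\rho\oplus O^TZ_0$ produces $[\bar X_1,Z_0]$ and $Z$. Their singular values therefore agree up to factors $1+O(\varepsilon)$. Mirsky's inequality, (7) and Markov's inequality now give
$$\|Z\|_\Phi\le e\mathcal Z_t,\qquad\|\Sigma(\bar X)-\Sigma(Z)\|_\Phi\le C\varepsilon\mathcal Z_t.\tag{8}$$

We also need a moment bound for $X$. The event $\mathsf A^T\mathsf A\succeq\frac12\mathrm{Id}$ has probability at least $1/2$, so $\|D_\rho\|_\Phi\le C\mathcal Z_1$. By Lemma 7 the median of $\|\mathsf B\|$ is at most $C$. By Gaussian concentration, with Lipschitz constant $C/\sqrt s$, so is its $L^t$ norm. Since $\|\bar X_1\|_\Phi\le\|\mathsf B\|\|D_\rho\|_\Phi$, these bounds and (7) yield
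$$\big(\mathbb E\|X\|_\Phi^t\big)^{1/t}\le C\mathcal Z_t.\tag{9}$$

**Step 4. The residuals.** Put
$$T=\binom{\mathrm{Id}}{X},\qquad W=F+Y^TX,\qquad D_c=\operatorname{diag}(c_i),\qquad\Lambda=\operatorname{diag}(\lambda_i).$$
Let $P\in\mathbb R^{N\times k}$ and $P'\in\mathbb R^{n\times k}$ consist of the first $k$ coordinate vectors. The definition of $X$ says that $GD_c+YW=X\Lambda$. The definition of $c_i$ says that $D+\mathbb EG^TX=D_c$. Consequently,
$$\widetilde A^TT=\binom{D_c}{W}+P'\Xi_2,\qquad \widetilde A\widetilde A^TT-T\Lambda=P\,\Xi_1\Lambda^{1/2}+\widetilde AP'\Xi_2,\tag{10}$$
where
$$\Xi_1=(DD_c+F^TW-\Lambda)\Lambda^{-1/2},\qquad\Xi_2=G^TX-\mathbb EG^TX .$$

We first bound $\Xi_1$. For $j\le m$ we have $W_{ji}=(\lambda_iF_{ji}+y_jc_iG_{ji})/(\lambda_i-y_j^2)$, and for $j>m$ we have $W_{ji}=F_{ji}$. So $\mathbb E(DD_c+F^TW)$ is diagonal, with entries
$$D_{ii}c_i+n-N+\lambda_i\operatorname{tr}R_i=\sigma_i^2a_i+n-N+\lambda_i-\frac{\lambda_i}{a_i}+O(h_i\sqrt s)=\lambda_i+O(h_i\sqrt s).$$
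The last step uses $\sigma_i^2a_i+n-N=\sigma_i^2b_i=\lambda_i/a_i$. Thus $\|\mathbb E\Xi_1\|\le C\sqrt s$.

For $j\le m$,
$$\operatorname{Var}(W_{ji}/\mu_i)\le C\frac{\lambda_i+y_j^2}{(\lambda_i-y_j^2)^2}\le \frac C{\delta^2},$$
and these variances sum to at most $C(2\lambda_i\operatorname{tr}R_i^2-\operatorname{tr}R_i)\le C$. There are at most $d$ other rows, each with variance $1/\lambda_i\le C/h_i^2$. Lemma 7 for the pair $(F,W\Lambda^{-1/2})$ therefore gives
$$\|\Xi_1\|\le C\sqrt s.\tag{11}$$

For $\Xi_2$ we use the standard Gaussian decoupling argument. Let $(G',X')$ be an independent copy of $(G,X)$. The pairs $(G_\pm,X_\pm)=(G\pm G',X\pm X')/\sqrt2$ are again two independent copies, and
$$G^TX-G'^TX'=G_+^TX_-+G_-^TX_+ .$$
By Jensen's inequality, $\mathbb E\|\Xi_2\|_\Phi^t\le2^t\,\mathbb E\|G'^TX\|_\Phi^t$. If $O_X$ is an orthonormal basis of the range of $X$, then $\|G'^TX\|_\Phi\le\|G'^TO_X\|\|X\|_\Phi$. Given $X$, the matrix $G'^TO_X$ is standard Gaussian of size at most $k\times k$. By (9) and Markov's inequality,
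$$\|\Xi_2\|_\Phi\le C\sqrt s\,\mathcal Z_t.\tag{12}$$

**Step 5. From residuals to angles.** Let $\bar T$ be $T$ with column $i$ multiplied by $(1-\rho_i^2)^{1/2}$. By (4), (5) and Lemma 7,
$$\|\bar T^T\bar T-\mathrm{Id}\|\le C\varepsilon .$$
This bound, (8), (11), (12) and Theorem 10(a) hold together with unconditional probability at least $1-Ce^{-t}$. The rest of the proof is deterministic.

Let $\widetilde U_J$ be the matrix with columns $\widetilde u_j$, $j\in J$, and put $S=\widetilde U_J^TP$. Then $\|S\|_\Phi=\|\sin\Theta\|_\Phi$. Also $\widetilde U_J^T\widetilde AP'=\operatorname{diag}(\widetilde\sigma_j)_{j\in J}\,S'$ for some $S'$ with $\|S'\|\le1$. Multiplying (10) by $\widetilde U_J^T$ gives
$$(\widetilde U_J^TT)_{ji}=\frac{\mu_i(S\Xi_1)_{ji}+\widetilde\sigma_j(S'\Xi_2)_{ji}}{\widetilde\sigma_j^2-\mu_i^2}=\frac{(S\Xi_1+S'\Xi_2)_{ji}}{2(\widetilde\sigma_j-\mu_i)}-\frac{(S\Xi_1-S'\Xi_2)_{ji}}{2(\widetilde\sigma_j+\mu_i)} .$$
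Both denominators have absolute value at least $c\delta$. The Sylvester bound, (11) and (12) give
$$\|\widetilde U_J^TT\|_\Phi\le C\varepsilon\big(\|\sin\Theta\|_\Phi+\mathcal Z_t\big).$$

Put $Q=\bar T(\bar T^T\bar T)^{-1/2}$, and let $Q_2=\bar X(\bar T^T\bar T)^{-1/2}$ be its lower block. Apply Mirsky's inequality to $(\mathrm{Id}-PP^T)P_{\widetilde U_I}$ and $(\mathrm{Id}-PP^T)QQ^T$. Since $P_{\widetilde U_I}$ and $QQ^T$ are projections of equal rank,
$$\|\sin\Theta-\Sigma(Q_2)\|_\Phi\le\|P_{\widetilde U_I}-QQ^T\|_\Phi\le2\|\widetilde U_J^TQ\|_\Phi\le4\|\widetilde U_J^TT\|_\Phi .$$
The singular values of $Q_2$ and $\bar X$ agree up to factors $1+O(\varepsilon)$. Combining this with (8),
$$\|\sin\Theta-\Sigma(Z)\|_\Phi\le C\varepsilon\big(\|\sin\Theta\|_\Phi+\mathcal Z_t\big)\le C\varepsilon\|\sin\Theta-\Sigma(Z)\|_\Phi+C\varepsilon\mathcal Z_t .$$
For small $\varepsilon$, the first term on the right is absorbed into the left side. ∎

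## S.3. Proofs of Theorem 2, Corollaries 4 and 5, and Proposition 6

Write $\mathcal D=\|\sin\Theta-\Sigma(Z)\|_\Phi$.

**Proof of Theorem 2.** Theorem 3 and $\mathcal Z_t\le C\sqrt t\,\mathcal Z_1$ show that $\mathcal D/\mathcal Z_1\to0$ in probability. It remains to bound $p=\mathbb P(\|Z\|_\Phi\le u\mathcal Z_1)$ for $u\le1/2$.

Let $x\mathcal Z_1$ be the largest standard deviation of $\ell(Z)$ over linear functionals $\ell$ of dual norm one. Using the maximizing functional gives $p\le u/x$. The Gaussian Poincaré inequality and Chebyshev's inequality give $p\le4x^2$. Hence $p^3\le4u^2$, uniformly along the sequence. ∎

**Proof of Corollary 4.** (i) For the operator norm, Lemma 7 and concentration give $\mathcal Z_t\le C$. So it suffices to compare the singular values of $Z$ with the $\rho_{(l)}$.

Fix $l$. The $l$-th singular value of $Z$ is at most the norm of the matrix obtained by deleting the $l-1$ columns with the largest $\rho_i$. It is at least the $l$-th singular value of the matrix formed by the $l$ columns with the largest $\rho_i$, each multiplied by $\rho_{(l)}/\rho_i$.

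Apply Lemma 7 to both matrices, with $\alpha=C/\delta$, $\beta=\rho_{(l)}+C\varepsilon$, and $t+k$ in place of $t$. This places the square of the singular value within $C\varepsilon(\rho_{(l)}+\varepsilon)$ of $\rho_{(l)}^2$. A union bound over $l$ proves (i).

(ii) Normalize the norm. As $N\notin I$, the minimum defining $\delta$ is attained at some $j\in J$. So Lemma 9(a) gives $\mathcal Z_1\ge c/\delta$. Put $x=C\sqrt k\,\mathcal Z_1/\delta$ and $t_*=c\delta^2$. Theorem 3 gives $\mathbb P(\mathcal D>tx)\le Ce^{-t}$ for $1\le t\le t_*$. Since $\mathcal D\le k+\|Z\|_\Phi$, integration and the Cauchy–Schwarz inequality give
$$\mathbb E\mathcal D\le Cx+C(k+\mathcal Z_2)e^{-t_*/2}\le Cx .\qquad∎$$

**Proof of Corollary 5.** For $i\in I$ and $j\notin I$ we have $|\sigma_i^2-\sigma_j^2|\ge\delta^2$. Therefore
$$\frac{b_i}{a_i}=\big(1+O(r/\delta^2)\big)\frac{\sigma_i^2+n-r}{\sigma_i^2+N-r}\le\frac{2h_i^2}{\sigma_i^2},$$
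and $a_i,b_i>0$. In particular $\gamma_{ji}^2\le2/\delta^2$. It follows that (1) holds up to an additive error $O(r/\delta^2)$. Its right side is at least $(1-(1+\kappa)^{-2})/(1+1/\kappa)$, so (H) holds.

The rows $j\le r$ of $Z$ form a matrix of rank at most $k_0$. By the contraction principle, its operator norm has $L^t$ norm at most $C\sqrt{r+t}/\delta$. The remaining rows form a standard Gaussian matrix multiplied by a diagonal matrix with entries at most $\sqrt2\,h_i/\sigma_i^2$. So $\mathcal Z_t$ is at most the stated right-hand side. Theorem 3 and Markov's inequality finish the proof. ∎

**Proof of Proposition 6.** Take $n=k$, $N=k+d$, $I=[k]$ and $A=\sigma\binom{\mathrm{Id}}0$ with $\sigma=\sqrt d/3$. Let $d\to\infty$ with $\sqrt{k/d}\to\vartheta>0$. Then
$$a_i=10,\quad b_i=1,\quad\gamma_{ji}^2=\frac{0.9}d,\quad\rho_i^2=0.9,\quad\delta=\Big(\frac{\sqrt{10}}3-1\Big)\sqrt d .$$
So $\varepsilon_0$ is a fixed multiple of $\vartheta$. By Geman's theorem on the norm of a Gaussian matrix [Ge], $\|Z\|\to\sqrt{0.9}\,(1+\vartheta)$ in probability.

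Write $E=\binom{E_1}{E_2}$. The space $\widetilde U_I$ is the graph of $E_2(\sigma+E_1)^{-1}$, so
$$\tan\theta_1\le\frac{\|E_2\|}{\sigma-\|E_1\|}\longrightarrow\frac{3(1+\vartheta)}{1-6\vartheta}.$$
Hence $\sin\theta_1\le\sqrt{0.9}\,\big(1+0.7\vartheta+O(\vartheta^2)\big)+o_{\mathbb P}(1)$, which proves the claim. ∎

## S.4. Proof of Lemma 8

In this section the constants depend only on $M$. The case $p=0$ is trivial.

**(a)** Let $E_\tau$ be a matrix Brownian motion and put $\mathsf K_\tau=(B+E_\tau)(B+E_\tau)^T$. For $z$ outside the spectrum of $\mathsf K_\tau$, write
$$R=(z-\mathsf K_\tau)^{-1},\qquad S_\nu=\operatorname{tr}R^\nu,\qquad T_\nu=\operatorname{tr}\mathsf K_\tau R^\nu .$$
At fixed $z$, Itô's formula shows that $S_1$ has martingale differential $2\operatorname{tr}\big(R^2(B+E_\tau)\,\mathrm dE_\tau^T\big)$ and drift
$$(p+d)S_2+2T_3+S_2T_1+S_1T_2=(d+2zS_1)S_2-S_1^2+2T_3 .$$
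Differentiating in $z$ gives the equations for the other $S_\nu$.

Now let $z$ move according to $\dot z=d+2zS_1$, with $z_0=w$. The terms containing $S_{\nu+1}$ cancel, and we are left with
$$\begin{aligned}
\mathrm dS_1&=\mathrm d\mathcal M_1+(-S_1^2+2T_3)\,\mathrm d\tau,\\
\mathrm dS_2&=\mathrm d\mathcal M_2+(2zS_2^2-4S_1S_2+6T_4)\,\mathrm d\tau,\\
\mathrm dS_4&=\mathrm d\mathcal M_4+(8zS_2S_4+4zS_3^2-8S_1S_4-8S_2S_3+20T_6)\,\mathrm d\tau .
\end{aligned}$$
Here the $\mathcal M_\nu$ are local martingales with $\mathrm d\langle\mathcal M_\nu\rangle=4\nu^2T_{2\nu+2}\,\mathrm d\tau$.

If the terms $\mathcal M_\nu$ and $T_\nu$ are dropped, the system for $(z,S_1,S_2)$ has the solution
$$z^\circ=\psi_\tau(w),\qquad S_1^\circ=\frac f{1+\tau f},\qquad S_2^\circ=\frac{\varsigma^2}{(1+\tau f)^2\psi_\tau'(w)} .$$
By regularity, there is $M_1\ge2$ such that $|z^\circ|/h^2$, $|S_1^\circ|$ and $S_2^\circ/\varsigma^2$ are at most $M_1/2$ on $[0,1]$. Regularity also gives $h\varsigma\le C$ and $S_4(0)\le M^2\varsigma^2/(h\Delta)^2$.

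Let $M_2>M^2$ be a constant to be chosen. Stop the process at time $1$, or earlier if equality is reached in one of
$$|z|\le M_1h^2,\qquad|S_1|\le M_1,\qquad S_2\le M_1\varsigma^2,\qquad S_4\le M_2\frac{\varsigma^2}{(h\Delta)^2}.\tag{13}$$
Until then $z$ stays a positive distance from the spectrum, so all the equations are well posed.

*The fourth bound.* Let $r_l$ be the eigenvalues of $R$. If $r_l>0$, then $zr_l\ge1$. Hence $\sum_l|r_l|\le|S_1|+2|z|S_2$. We also have
$$S_3^2\le S_2S_4,\qquad S_2|S_3|\le S_4\sum_l|r_l|,\qquad T_6\le\big(|z|S_2+S_2^{1/2}\big)S_4 .$$
So the drift of $S_4$ is at most $C_1S_4$, with $C_1$ independent of $M_2$. The stopped process $e^{-C_1\tau}S_4$ is thus a nonnegative supermartingale. For $M_2=20e^{C_1}M^2$, the fourth bound in (13) is reached with probability at most $0.05$.

*The other three bounds.* Up to the stopping time, $\sum_l|r_l|^3\le(S_2S_4)^{1/2}\le C\varsigma^2/(h\Delta)$. Using $T_\nu=zS_\nu-S_{\nu-1}$, $h\varsigma\le C$ and $\Delta\le h$, we find
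$$|T_3|\le\frac{C\varsigma}\Delta,\qquad T_4\le\frac{C\varsigma^2}{\Delta^2},\qquad T_6\le S_2T_4\le\frac{C\varsigma^4}{\Delta^2}.$$
By Doob's inequality, with probability at least $0.95$ the stopped martingales satisfy $\sup|\mathcal M_1|\le C\varsigma/\Delta$ and $\sup|\mathcal M_2|\le C\varsigma^2/\Delta$. Applying Grönwall's inequality to $S_1$, then to $z$, and then to $S_2$ gives
$$|S_1-S_1^\circ|\le\frac{C\varsigma}\Delta,\qquad|z-z^\circ|\le\frac{Ch^2\varsigma}\Delta,\qquad|S_2-S_2^\circ|\le\frac{C\varsigma^2}\Delta .$$
For large $\Delta$, none of the first three bounds in (13) is then reached.

With probability at least $0.9$, the process therefore runs until time $1$ and obeys these estimates. No eigenvalue crosses $z_\tau$, so the number of eigenvalues above it is constant. Take $z=z_1$.

**(b)** Apply (a) to $B'$, with the corresponding rows of the noise. For large $\Delta$, $|z-\psi^{B'}(w)|\le Ch/\Delta\le h$. By Cauchy interlacing,
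$$\#\{l:w_l\ge w+\ell\}\le\#\{l:x_l>z\}\le\#\{l:w_l>w-\ell\}.$$
Both assertions follow. ∎

## S.5. Proof of Theorem 10

Fix $i\in I$ and write $w=\sigma_i^2$, $w_l=\sigma_l^2$, $h=h_i$ and $\rho=\rho_i$. The functions $f$ and $\psi$ refer to $B_0$, and $\varsigma^2=-f'(w)\le\varsigma_i^2$. We prove each claim with failure probability at most $Ce^{-s}$. This suffices, because $ke^{-s}\le e^{-t}$.

**Parts (a)–(c).** For $l\notin I$ we have $|w-w_l|\ge h\delta$. Let $\alpha\le1/4$ and $|v-w|\le\alpha h\delta$. Then each of $v/h^2$, $f(v)$ and $h^2f'(v)$ is within $C\alpha$ of its value at $w$.

By (2), $\psi'_\tau$ is a polynomial in these bounded quantities, $d/h^2$ and $\tau$. Lemma 9(c) therefore lets us fix $\alpha=\alpha(\kappa)$ so that $1+\tau f(v)\ge\kappa/2$ and $\psi_\tau'(v)\ge\kappa^2/2$ for all such $v$. The points $w$ and $w_\pm=w\pm\alpha h\delta$ are then $C$-regular for $B_0$ at scales $(h,\delta)$, and
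$$\pm(\psi(w_\pm)-\lambda_i)\ge ch\delta.\tag{14}$$

Next, take whichever of $A,A^T$ has $m$ rows, and delete the rows with $|w_l-w_\pm|<\ell:=\alpha h\delta$. All deleted rows belong to $I$. Compared with $B_0$, the values of $f$, $h^2f'$ and $d$ at $w_\pm$ change by at most
$$\frac{k}{\alpha h\delta},\qquad\frac{k}{\alpha^2\delta^2},\qquad k$$
respectively. For small $\varepsilon$, the point $w_\pm$ is thus regular for this matrix too. The value of $\psi$ changes by $O(\varepsilon^2h\delta)$, so (14) persists.

Apply Lemma 8(b) at $w_\pm$ to $B_0$ and to the full matrix, and apply Lemma 8(a) at $w$ to $B_0$. All five conclusions hold with probability at least $1/2$. On that event, $y_j^2$ and $\widetilde\sigma_j^2$ are at distance at least $ch\delta$ from $\lambda_i$ for all $j\in[m]\setminus I$. Since $\mu_i\asymp h\ge\delta$, this gives (a) and (b), including the indices $j>m$.

Put $r_j=(\lambda_i-y_j^2)^{-1}$ for $j\in[m]\setminus I$. The point $z$ of Lemma 8(a) is within $Ch^2\varsigma/\delta\le Ch/\delta$ of $\lambda_i$. Moving it to $\lambda_i$ changes each $(z-y_j^2)^{-1}$ by a factor $1+O(\delta^{-2})$. It changes their sum by at most $C|z-\lambda_i|\varsigma^2\le C\varsigma/\delta$. Hence
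$$\sum_jr_j=\frac f{1+f}+O(\varepsilon\varsigma),\qquad\sum_jr_j^2=\frac{\varsigma^2}{(1+f)^2\psi'}+O(\varepsilon\varsigma^2).\tag{15}$$

We now raise the probability. Except with probability $e^{-s}$, the matrix $E$ lies within Frobenius distance $\sqrt{2s}=\sqrt2\,\varepsilon\delta$ of a matrix for which (a), (b) and (15) hold. By Mirsky's inequality, the singular values of $Y$ and $\widetilde A$ move by at most this amount in $\ell^2$. So (a) and (b) persist with a smaller $c$.

Moreover, $|\partial r_j/\partial y_j|\le2|r_j|/|\mu_i-y_j|\le C|r_j|/\delta$. By the Cauchy–Schwarz inequality, (15) persists as well.

If $N\le n$, then (15) is (c), by Lemma 9(c). If $N>n$, the two traces contain the additional terms $d/\lambda_i$ and $d/\lambda_i^2$. In that case (c) follows from the identity
$$\frac f{1+f}+\frac d\psi=1-\frac1a$$
and its derivative in $w$.

**Part (d).** For $j>m$ the claim follows from Lemma 9(b). Fix $j\in[m]\setminus I$ and put
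$$L=|w-w_j|,\qquad H^2=w+w_j+d,\qquad\xi=K_2(\rho+\varepsilon).$$
Here $K_2$ is a large absolute constant, and $c_0,\varepsilon$ are small enough that $\xi\le1/10$. Note that $L\le H^2$ and $L/H=\pi_j^{-1/2}\ge\delta$.

Let $v=w_j\pm\xi L$. Obtain $B'$ from $B_0$ by deleting the $q$ rows with $|w_l-v|<\xi L$, and let $\hat f$ be the function $f$ of $B'$.

A deleted index $l$ satisfies $L/2\le|w-w_l|\le2L$ and $\pi_l\ge H^2/(8L^2)$. By Lemma 9(c),
$$q\le16\rho^2L^2/H^2\le16\rho^2L .$$
A retained index satisfies $|w-w_l|\le(3/\xi)|v-w_l|$ and $H^2\le w+w_l+d+2|v-w_l|$. Since $\pi_l|w-w_l|\ge1$, it follows that
$$\frac{H^2}{|v-w_l|}\le\frac4\xi\,\pi_l\,|w-w_l| .$$
Summing over $l$ and using $|v-w|\le2L$, we obtain
$$H^2|\hat f'(v)|\le\frac{24\rho^2}{\xi^2}\le\frac{24}{K_2^2},\qquad H^2|\hat f(v)-f(w)|\le\frac{16\rho^2L}\xi+\frac{2qH^2}L\le\xi L .$$

In particular $|\hat f(v)|\le2\xi$. Also $|v|+d+q\le2H^2$. By (2), for large $K_2$ the point $v$ is $2$-regular for $B'$ at scales $(H,\xi L/H)$, and $\xi L/H\ge K_2$. The same estimates give
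$$\psi^{B'}(v)=v(1+f(w))^2+d(1+f(w))+O(\xi L)=\lambda_i+w_j-w+O(\xi L).$$
Apply Lemma 8(b) for both signs, with $\ell=\xi L$, and note that $H\le\xi L$. With probability at least $0.8$,
$$|y_j^2-(\lambda_i+w_j-w)|\le C\xi L.\tag{16}$$

The median of $y_j$ therefore satisfies (16), and in particular it is at most $CH$. By Gaussian concentration, $y_j$ is within $2(\rho+\varepsilon)L/H$ of its median, except with probability
$$2\exp\big(-2(\rho+\varepsilon)^2/\pi_j\big)\le2e^{-s}e^{-2\rho^2/\pi_j}\le e^{-s}\,\pi_j/\rho^2 .$$
Outside this exceptional event, (16) holds with a larger constant. By Lemma 9(c), the exceptional probabilities sum over $j$ to at most $2e^{-s}$. This proves (d). ∎
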